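# The second order risk of the concave majorant of the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F_n$ be the empirical distribution function of a sample from a decreasing density $f$, and let $\hat F_n$ be its least concave majorant, the maximum likelihood estimator. Suppose that $f$ has support $[0,1]$ and a continuous, strictly negative derivative. We show that at every interior point $\hat F_n$ eventually has larger mean squared error than $F_n$, although it is better in supremum distance. The loss amounts to discarding a multiple of $n^{2/3}$ observations. The second order term in the risk of $F_n+\lambda(\hat F_n-F_n)$ is negative exactly for $0<\lambda<4/5$, and is smallest at $\lambda=2/5$. These constants come from an identity for Brownian motion with parabolic drift, which we derive together with a closed form for the limit distribution of $n^{2/3}(\hat F_n-F_n)$ at a point. For $0<\lambda<2/3$ we also prove a finite sample risk bound for all decreasing densities, and show that the gain has the best possible order on $C^1$-neighbourhoods of positive densities of the above type.

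## 1 Introduction

Let $F_n$ be the empirical distribution function of independent observations $X_1,\dots,X_n$ with a decreasing density $f$ and distribution function $F$. The maximum likelihood estimator of $F$ is the least concave majorant $\hat F_n$ of $F_n$. This paper asks whether $\hat F_n$ is actually a better estimator than $F_n$, which ignores the constraint. Until Section 5 we work on $[0,1]$ under the condition

(A) $f$ is continuously differentiable and $f'<0$ on $[0,1]$.

MARSHALL (1970) observed that $\|\hat F_n-F\|\le\|F_n-F\|$ in the supremum norm. KIEFER AND WOLFOWITZ (1976) proved that, under curvature conditions, $\|\hat F_n-F_n\|=o(n^{-1/2})$. They concluded that $\hat F_n$ shares the asymptotic minimax property of $F_n$. Any difference between the two estimators is therefore of second order.

To describe this difference, write $\mathrm{CM}_Ig$ for the least concave majorant of $g$ on $I$, let $W$ be two-sided Brownian motion, and put
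$$Z(s)=W(s)-s^2,\qquad \zeta=\mathrm{CM}_{\mathbb R}Z-Z.$$
WANG (1994) showed that $n^{2/3}(\hat F_n-F_n)(t)$ converges in distribution to a multiple of $\zeta(0)$. KULIKOV AND LOPUHAÄ (2006) proved local convergence to the whole process $\zeta$. Global distances and other models are treated in DUROT AND TOCQUET (2003), KULIKOV AND LOPUHAÄ (2008), DUROT AND LOPUHAÄ (2014), LOPUHAÄ AND MUSTA (2018) and FANG (2019).

These results measure the gap $\hat F_n-F_n$, but they do not tell which estimator is closer to $F$. The gap adds its second moment to the risk. It is also negatively correlated with $F_n-F$, and the two effects have the same order. We compute both. Under (A), for $t\in(0,1)$ and
$$F_{n,\lambda}=F_n+\lambda(\hat F_n-F_n),$$
we obtain
$$E\{F_{n,\lambda}(t)-F(t)\}^2=\frac{F(t)(1-F(t))}{n}+\lambda\Big(\lambda-\frac45\Big)K(t)\,n^{-4/3}+o(n^{-4/3}),\tag{1.1}$$
where $K(t)=(2f(t)^2/|f'(t)|)^{2/3}E\zeta(0)^2$.

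Thus maximum likelihood ($\lambda=1$) loses at every interior point. Its deficiency in the sense of HODGES AND LEHMANN (1970) is asymptotically $n^{2/3}K(t)/\{5F(t)(1-F(t))\}$ observations. The best weight is $2/5$, whatever $f$ and $t$ are, and $F_{n,2/5}$ still satisfies Marshall's inequality. The same constants appear for monotone losses of the absolute error with polynomial growth, for integrated squared error, and in monotone regression. For the supremum distance the comparison is reversed, and we determine the expected gain in Marshall's inequality.

Without smoothness the threshold $4/5$ becomes $2/3$. For $0<\lambda<2/3$ the mean squared error of $F_{n,\lambda}(t)$ never exceeds that of $F_n(t)$ by more than $C_\lambda n^{-2}$, for any decreasing $f$, any $t$ and any $n$. It is eventually smaller wherever $f$ is continuous and positive.

Second order improvement of $F_n$ by smoothing was studied by REISS (1981) and GOLUBEV AND LEVIT (1996). For finitely many ordered normal means, LEE (1981) showed that isotonization improves every coordinate, while FERNÁNDEZ, RUEDA AND SALVADOR (1999) showed that restricted estimators can do worse for linear combinations. We have not found (1.1), or a formula for the law of $\zeta(0)$, in the literature.

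In Section 2 we study how a concave majorant responds to a kink, which is what governs the correlation. In Section 3 we compute the law of $\zeta(0)$ and the mean response. The risk expansions are in Section 4, and the finite sample and minimax results are in Section 5.

## 2 Chords and kinks

If $g$ is bounded above on an interval $I$ that has $0$ in its interior, then
$$[\mathrm{CM}_Ig](0)=\min_{a\in\mathbb R}\,\sup_{s\in I}\{g(s)-as\}=\sup_{\alpha,\beta}\frac{\beta g(-\alpha)+\alpha g(\beta)}{\alpha+\beta}.\tag{2.1}$$
The last supremum is over the nondegenerate intervals $[-\alpha,\beta]\subset I$ that contain $0$. Recall that $\mathrm{CM}_I$ commutes with the addition of linear functions and is a contraction in the supremum norm.

We will also use that $\sup_s\{W(s)-cs^2\}$ has moments of all orders for $c>0$. This follows from the tail bound in KULIKOV AND LOPUHAÄ (2006). The letters $c$ and $C$ denote positive constants that may change from line to line.

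**Lemma 2.1** *For $c,M>0$ there is a $T\ge1$ with the following property. If $I\supset[-T,T]$, $g(s)\le M-cs^2$ on $I$, and $g\ge-M$ on $[-1,1]$, then $[\mathrm{CM}_Ig](0)=[\mathrm{CM}_{[-T,T]}g](0)$.*

**Proof:** On either interval, $\sup_s\{g(s)-as\}$ is at least $|a|-M$, and it is at most $M$ for $a=0$. Hence only slopes $|a|\le2M$ matter in (2.1). For these slopes and $T$ large, $g(s)-as<-M\le g(0)$ whenever $|s|>T$. ∎

Now give $Z$ a kink of size $\theta$ at the origin, and define
$$\varphi(\theta)=\big[\mathrm{CM}_{\mathbb R}(Z-\tfrac12\theta|\cdot|)\big](0),\qquad\theta\in\mathbb R.$$

**Lemma 2.2** *The function $\varphi$ is nonnegative and convex, $\varphi(0)=\zeta(0)$, and each $\varphi(\theta)$ has moments of all orders. With probability one, $\varphi$ is differentiable at $0$.*

**Proof:** By (2.1), $\varphi$ is a supremum of affine functions, and
$$0\le\varphi(\theta)\le\sup_s\{W(s)-s^2/2\}+\theta^2/8.$$
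Define $\varphi^T$ like $\varphi$, with $[-T,T]$ in place of $\mathbb R$. By convexity and Fubini's theorem, there is a $\theta$ at which $\varphi^T$ is almost surely differentiable. On $[-T,T]$ the laws of $Z$ and $Z-\frac12\theta|\cdot|$ are equivalent, so $\varphi^T$ is almost surely differentiable at $0$. By Lemma 2.1, $\varphi=\varphi^T$ on $[-1,1]$ for some random integer $T$. ∎

We write
$$V=-\varphi'(0).$$
If $[-\alpha,\beta]$ is the segment of $\mathrm{CM}_{\mathbb R}Z$ that contains $0$, then (2.1) shows that $V=\alpha\beta/(\alpha+\beta)$.

## 3 The law of the limiting gap

It is convenient to use the process $\tilde Z(s)=\sqrt2\,W(s)-s^2$, and to put $\Phi(\theta)=[\mathrm{CM}_{\mathbb R}(\tilde Z-\theta|\cdot|)](0)$. By Brownian scaling, as processes in $\theta$,
$$\Phi(\theta)\stackrel d=4^{1/3}\varphi(4^{1/3}\theta).\tag{3.1}$$
For $x>0$ the variables $S_\pm(x)=\sup_{s>0}\{\tilde Z(\pm s)-x\}/(2s)$ are independent, with common distribution function
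$$u(a,x)=P\{\tilde Z(s)-2as\le x\text{ for all }s\ge0\},\qquad a\in\mathbb R.$$
The line $x+2as$ lies above $\tilde Z(s)-\theta|s|$ if and only if $S_+(x)\le a+\theta/2$ and $S_-(x)\le-a+\theta/2$. Therefore
$$\Phi(\theta)\le x\iff S_+(x)+S_-(x)\le\theta.\tag{3.2}$$

In this section $w$ runs over the imaginary axis, and $\mathcal Tg(a)=\frac1{2\pi i}\int e^{-aw}g(w)\,dw$. Parseval's identity reads
$$\int_{\mathbb R}\mathcal Tg_1(a)\,\mathcal Tg_2(-a)\,da=\frac1{2\pi i}\int g_1(w)g_2(w)\,dw.\tag{3.3}$$

We need one result of GROENEBOOM (1989, Theorem 2.1 and Corollary 3.1); see also GROENEBOOM, LALLEY AND TEMME (2015). In our scaling it says that the location and the value of the maximum of $\tilde Z(s)-2as$ over $s\ge0$ have joint density
$$e^{a^3/3-ax}\,h_x(s)\,[\mathcal T(1/\mathrm{Ai})](a+s),\qquad s,x>0.\tag{3.4}$$
Here Ai is the Airy function, and $h_x\ge0$ satisfies $\int_0^\infty e^{-ws}h_x(s)\,ds=\mathrm{Ai}(w+x)/\mathrm{Ai}(w)$.

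In particular $|\mathrm{Ai}(w+x)/\mathrm{Ai}(w)|\le\mathrm{Ai}(x)/\mathrm{Ai}(0)$. Since $\mathrm{Ai}'(w+x)=-\int_x^\infty(w+r)\mathrm{Ai}(w+r)\,dr$, this gives
$$|\mathrm{Ai}(w+x)|+|\mathrm{Ai}'(w+x)|\le C(1+|w|)\,e^{-x}\,|\mathrm{Ai}(w)|,\qquad x\ge0.\tag{3.5}$$
Moreover, $1/\mathrm{Ai}(w)$ decreases faster than exponentially along the imaginary axis. These facts justify all manipulations of integrals in $w$ below.

Put $y=\mathrm{Ai}'(w)/\mathrm{Ai}(w)$ and, with subscripts denoting partial derivatives,
$$\chi(w,x)=\frac{\mathrm{Ai}(w+x)}{\mathrm{Ai}(w)^2},\qquad\omega=\chi_x+\chi_w=2\,\frac{\mathrm{Ai}'(w+x)-y\,\mathrm{Ai}(w+x)}{\mathrm{Ai}(w)^2}.$$

**Lemma 3.1** *We have $u_x=e^{a^3/3-ax}\,\mathcal T\chi$ and $u_a=-e^{a^3/3-ax}\,\mathcal T\omega$.*

**Proof:** Integrating (3.4) over $s$ gives the formula for $q=u_x$. Since $\chi_{xx}=(w+x)\chi$, we find $q_a+q_{xx}+2aq_x=0$. Partial integration gives $a\mathcal T\chi=\mathcal T\chi_w$, so that
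$$q_x+2aq=e^{a^3/3-ax}\,\mathcal T\omega.$$
This vanishes at $x=0$. Hence $u_a=\int_0^xq_a(a,r)\,dr=-(q_x+2aq)$. ∎

**Theorem 3.1** *For $x\ge0$,*
$$P\{\zeta(0)>x\}=\frac1{2\pi}\int_{-\infty}^\infty\frac{\mathrm{Ai}(ir+4^{1/3}x)^2}{\mathrm{Ai}(ir)^4}\,dr.\tag{3.6}$$
*Moreover,*
$$E\zeta(0)^2=\frac52\,EV=-\frac{4^{1/3}}{9\pi}\int_{-\infty}^\infty\frac{r^2}{\mathrm{Ai}(ir)^2}\,dr>0.\tag{3.7}$$

**Proof:** By (3.2), $P\{\Phi(0)\le x\}=\int u_a(a,x)u(-a,x)\,da$. For $0<x_1<x_2$, partial integration in $a$ gives
$$\int_{-T}^T\big[u_a(a,x)u(-a,x)\big]_{x=x_1}^{x=x_2}\,da=2\int_{x_1}^{x_2}\!\!\int_{-T}^Tu_a(a,x)u_x(-a,x)\,da\,dx+\int_{x_1}^{x_2}\big[u_x(a,x)u(-a,x)\big]_{a=-T}^{a=T}\,dx.$$
The last term is a difference of two numbers in $[0,u(-T,x_2)]$, so it vanishes as $T\to\infty$. In the product $u_a(a,x)u_x(-a,x)$ the exponential factors of Lemma 3.1 cancel. By (3.3), the density of $\Phi(0)$ on $(0,\infty)$ is therefore
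$$-\frac2{2\pi i}\int(\chi_x+\chi_w)\chi\,dw=-\frac d{dx}\,\frac1{2\pi i}\int\chi^2\,dw.$$
Integrating over $(x,\infty)$ and using (3.1) proves (3.6).

Next we compute $E\Phi'(0)$. By Lemma 3.1, the density of $S_+(x)+S_-(x)$ at $\theta$ is
$$p_\theta(x)=e^{-\theta x}\int e^{\{a^3+(\theta-a)^3\}/3}\,\mathcal T\omega(a)\,\mathcal T\omega(\theta-a)\,da.$$
For $-1\le\theta\le0$ the exponential inside the integral is at most one. Hence $p_\theta(x)\le Ce^{-x}$, by Cauchy–Schwarz, Plancherel and (3.5). Also $p_\theta(x)\to p_0(x)$ as $\theta\uparrow0$, by continuity of translation in $L_2$. From (3.2),
$$E\Phi(\theta)-E\Phi(0)=\int_\theta^0\int_0^\infty p_\eta(x)\,dx\,d\eta.$$
Divide by $|\theta|$ and let $\theta\uparrow0$. By Lemma 2.2, dominated convergence and (3.3),
$$-E\Phi'(0)=\frac1{2\pi i}\int\!\!\int_0^\infty\omega^2\,dx\,dw,\qquad\text{while}\qquad E\Phi(0)^2=\frac1{2\pi i}\int\!\!\int_0^\infty2x\chi^2\,dx\,dw.$$

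The inner integrals are elementary. The following formulas are checked by differentiation in $w$:
$$\begin{aligned}
\int_0^\infty\mathrm{Ai}(w+x)^2dx&=(y^2-w)\,\mathrm{Ai}(w)^2,\\
\int_0^\infty x\,\mathrm{Ai}(w+x)^2dx&=\tfrac13(2w^2-2wy^2-y)\,\mathrm{Ai}(w)^2,\\
\int_0^\infty\mathrm{Ai}'(w+x)^2dx&=\tfrac13(w^2-wy^2-2y)\,\mathrm{Ai}(w)^2.
\end{aligned}$$
With the notation $\langle g\rangle=\frac1{2\pi i}\int g(w)\mathrm{Ai}(w)^{-2}\,dw$, they give
$$E\Phi(0)^2=\tfrac23\langle2w^2-2wy^2-y\rangle,\qquad-E\Phi'(0)=\tfrac43\langle w^2-4wy^2+y+3y^4\rangle.$$

We reduce these by partial integration, as JANSON (2013) does for the moments of the location of the maximum of $Z$. We have $\langle g'\rangle=2\langle yg\rangle$ and $y'=w-y^2$. The choices $g=1$, $g=wy$ and $g=y^3$ yield in turn
$$\langle y\rangle=0,\qquad\langle wy^2\rangle=\tfrac13\langle w^2\rangle,\qquad\langle y^4\rangle=\tfrac15\langle w^2\rangle.$$
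Consequently
$$E\Phi(0)^2=\tfrac89\langle w^2\rangle,\qquad-E\Phi'(0)=\tfrac{16}{45}\langle w^2\rangle.$$
By (3.1) these equal $4^{2/3}E\zeta(0)^2$ and $4^{2/3}EV$, which gives the equalities in (3.7). Positivity follows from $\zeta(0)\ge\{Z(-1)+Z(1)\}/2$. ∎

## 4 Risk expansions

The argument uses the data only through a strong approximation, so we adopt a general setting like that of DUROT (2007). Let $F$ be a function on $[0,1]$ whose derivative $f$ satisfies (A). Let $F_n$ be a cadlag estimator of $F$, and put $\hat F_n=\mathrm{CM}_{[0,1]}F_n$. We assume:

(B) There are a continuously differentiable $L\ge0$ on $[0,1]$, with $L'>0$ on $(0,1)$, and processes $B_n$ such that
$$R_n=\|\sqrt n(F_n-F)-B_n\circ L\|$$
satisfies $(ER_n^q)^{1/q}=O(n^{-1/3-\epsilon})$ for some $\epsilon>0$ and all $q\ge1$. Either all $B_n$ are Brownian motions, or all are Brownian bridges and $L\le1$.

By KOMLÓS, MAJOR AND TUSNÁDY (1975), (B) holds for the empirical distribution function with $L=F$. It also holds for $F_n(t)=n^{-1}\sum_{i\le nt}\{f(i/n)+\varepsilon_i\}$, with $L(t)=tE\varepsilon_1^2$. Here the errors are i.i.d., centered and nondegenerate, with a finite moment generating function near zero.

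For $t\in(0,1)$ define
$$\sigma^2=\sigma^2(t)=\mathrm{Var}\,B_n(L(t)),\qquad c_1=c_1(t)=\Big(\frac{|f'(t)|}{2L'(t)^2}\Big)^{1/3},\qquad K(t)=\frac{E\zeta(0)^2}{c_1(t)^2}.$$
Put $\xi=B_n(L(t))$ and $T_n=\sqrt n\{F_{n,\lambda}(t)-F(t)\}$. The next lemma rests on the fact that changing $\xi$ puts a small kink in the data at $t$.

**Lemma 4.1** *Assume (A) and (B), and fix $t\in(0,1)$ and $\lambda\in\mathbb R$. There are vectors $(U_n,V_n,\delta_n)$, independent of $\xi$ and bounded in every $L_q$, that converge in distribution to $(\zeta(0)/c_1,\,V/c_1^2,\,0)$ and satisfy*
$$\Big|T_n-\lambda n^{-1/6}U_n-\Big(1-\frac{\lambda V_n}{\sigma^2n^{1/3}}\Big)\xi\Big|\le n^{-1/3}\delta_n(1+|\xi|)\tag{4.1}$$
*outside an event whose probability is $O(n^{-q})$ for every $q$.*

**Proof:** Let $k(x)=\mathrm{Cov}(B_n(L(x)),\xi)$. For $s\in I_n=n^{1/3}([0,1]-t)$ and $x=t+n^{-1/3}s$, put
$$Y_n(s)=n^{2/3}\{F(x)-F(t)-f(t)(x-t)\}+n^{1/6}\{B_n(L(x))-\xi\},\qquad k_n(s)=n^{1/3}\{k(x)-k(t)\}.$$
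Then $|k_n(s)|\le C|s|$, and $k_n$ converges locally uniformly to $-\frac12L'(t)|s|$ plus a linear function.

By (A), the first term of $Y_n$ is at most $-\frac12\inf|f'|\,s^2$. The second term is a two-sided Brownian motion evaluated at $n^{1/3}\{L(x)-L(t)\}=O(|s|)$. In the case of a bridge there is an additional standard normal variable times $O(n^{-1/6}|s|)$. It follows that
$$Y_n(s)+\theta k_n(s)\le M_n+C\theta^2-cs^2,\qquad s\in I_n,\ \theta\in\mathbb R,\tag{4.2}$$
where $M_n\ge 0$ is bounded in every $L_q$. These bounds are uniform in $n$ and $t$. It also follows that $Y_n$ converges in distribution, uniformly on compacta, to $W(L'(t)s)-\frac12|f'(t)|s^2$.

Let $\theta^*=n^{-1/6}\xi/\sigma^2$. The Gaussian process $Y_n-\theta^*k_n$ is uncorrelated with $\xi$. Hence the nonnegative convex function
$$\varphi_n(\theta)=\big[\mathrm{CM}_{I_n}(Y_n+(\theta-\theta^*)k_n)\big](0)$$
is independent of $\xi$. By the contraction property,
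$$|T_n-\xi-\lambda n^{-1/6}\varphi_n(\theta^*)|\le(1+2|\lambda|)R_n.\tag{4.3}$$

By (4.2), each $\varphi_n(\theta)$ is bounded in every $L_q$. By (4.2) and Lemma 2.1, it can be computed on a fixed compact interval with probability arbitrarily close to one. The continuous mapping theorem and Brownian scaling then show that the finite dimensional distributions of $\varphi_n$ converge to those of $\theta\mapsto\varphi(\theta/c_1)/c_1$.

Put $U_n=\varphi_n(0)$, $V_n=-\varphi_n'(0+)$ and
$$\delta_n'=\sup\Big\{\Big|\frac{\varphi_n(\theta)-\varphi_n(0)}\theta+V_n\Big|:\ 0<|\theta|\le\frac{\log n}{\sigma^2n^{1/6}}\Big\}.$$
Fix $\eta>0$. For large $n$, convexity places $-V_n$ and all these difference quotients between the quotients at $-\eta$ and at $\eta$. Taking $\eta=1$ gives the moment bounds. Letting $n\to\infty$ and then $\eta\downarrow0$, Lemma 2.2 gives $(U_n,V_n,\delta_n')\to(\zeta(0)/c_1,V/c_1^2,0)$ in distribution.

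Finally, on the event $\{|\xi|\le\log n,\ R_n\le n^{-1/3-\epsilon/2}\}$, inequality (4.3) implies (4.1) with $\delta_n=C(\delta_n'+n^{-\epsilon/2})$. ∎

**Theorem 4.1** *Assume (A) and (B), and fix $t\in(0,1)$ and $\lambda\in\mathbb R$. Let $\ell$ be nondecreasing on $[0,\infty)$ with at most polynomial growth. Put $\psi(v)=E\ell(\sqrt v\,|\mathcal N|)$, where $\mathcal N$ is standard normal. Then*
$$E\,\ell\big(\sqrt n\,|F_{n,\lambda}(t)-F(t)|\big)=\psi(\sigma^2)+\lambda\Big(\lambda-\frac45\Big)K(t)\,\psi'(\sigma^2)\,n^{-1/3}+o(n^{-1/3}).\tag{4.4}$$
*Here $\psi'>0$ unless $\ell$ is constant on $(0,\infty)$. Moreover, for every finite measure $\nu$ on $(0,1)$,*
$$n^{4/3}\,E\int\big\{(F_{n,\lambda}-F)^2-(F_n-F)^2\big\}\,d\nu\ \longrightarrow\ \lambda\Big(\lambda-\frac45\Big)\int K\,d\nu.\tag{4.5}$$

**Proof:** First let $g$ be nondecreasing on $\mathbb R$ with polynomial growth. The function $\Psi(\mu,v)=Eg(\mu+\sqrt v\,\mathcal N)$ is smooth for $v>0$ and satisfies $\Psi_{\mu\mu}=2\Psi_v$. For $|\mu|,|b|,|d|\le1/4$, a change of variables on each of $\{\xi>0\}$ and $\{\xi<0\}$ shows that
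$$Eg\big(\mu+(1+b)\xi+d(1+|\xi|)\big)=\Psi\big(\mu,\sigma^2(1+b)^2\big)+O(|d|).$$
By Taylor's formula at $(0,\sigma^2)$, this equals
$$\Psi+\mu\Psi_\mu+(\mu^2+2\sigma^2b)\Psi_v+O(|\mu|^3+|\mu b|+b^2+|d|).$$
Apply this conditionally on $(U_n,V_n,\delta_n)$, with
$$\mu=\lambda n^{-1/6}U_n,\qquad b=-\lambda n^{-1/3}V_n/\sigma^2,\qquad d=\pm n^{-1/3}\delta_n.$$
By (4.1) and monotonicity, the two signs give upper and lower bounds for $g(T_n)$. The events on which (4.1) fails, or one of $|\mu|,|b|,|d|$ exceeds $1/4$, have probability $O(n^{-q})$ for all $q$. They are negligible, because all variables involved are bounded in every $L_q$. Hence
$$Eg(T_n)=\Psi+\lambda n^{-1/6}EU_n\,\Psi_\mu+n^{-1/3}\,\frac{\lambda^2E\zeta(0)^2-2\lambda EV}{c_1^2}\,\Psi_v+o(n^{-1/3}).$$
By Theorem 3.1 the fraction equals $\lambda(\lambda-\frac45)K(t)$.

By linearity the expansion extends to $g(x)=\ell(|x|)$, for which $\Psi_\mu=0$ and $\Psi_v=\psi'$. This proves (4.4). The sign of $\psi'$ follows from
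$$\psi(v)=\ell(0+)+\int_{(0,\infty)}P\{\sqrt v\,|\mathcal N|>x\}\,d\ell(x).$$

For (4.5), by dominated convergence it suffices to bound $n^{1/3}|ET_n^2-\sigma^2|$ uniformly in $t$. Gaussian integration by parts (STEIN (1981)) gives $E\xi\varphi_n(\theta^*)=n^{-1/6}E\varphi_n'(\theta^*)$. So by (4.3), uniformly in $t$,
$$n^{1/3}(ET_n^2-\sigma^2)=2\lambda E\varphi_n'(\theta^*)+\lambda^2E\varphi_n(\theta^*)^2+o(1).$$
Since $\varphi_n$ is convex and nonnegative, $\varphi_n(\theta^*)$ and $|\varphi_n'(\theta^*)|$ are at most $\max_\pm\varphi_n(\theta^*\pm1)$. By (4.2) this is at most $M_n+C$. ∎

Taking $\ell(x)=x^2$ and $L=F$ gives (1.1).

There is no conflict with Marshall's inequality, which concerns only the point where the error is largest. There the majorant does help, as we now quantify. Let $\mathcal R$ consist of two independent three-dimensional Bessel processes started at zero, one on each half-line, and put
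$$\Gamma=\min_s\big\{[\mathrm{CM}_{\mathbb R}(\mathcal R-(\cdot)^2)](s)+s^2\big\}.$$
The proof magnifies the path near its minimum, as in ASMUSSEN, GLYNN AND PITMAN (1995).

**Theorem 4.2** *Let $F_n$ be the empirical distribution function of a sample from a density satisfying (A). Let $B$ be a Brownian bridge and let $\tau^*$ maximize $|B\circ F|$. Then $0<E\Gamma<\infty$ and*
$$n^{2/3}\,E\big\{\|F_n-F\|-\|\hat F_n-F\|\big\}\ \longrightarrow\ \tfrac12\,E\Gamma\cdot E\{1/c_1(\tau^*)\}.$$

**Proof:** By (B) we may replace $F_n$ by $Y=F+n^{-1/2}B\circ F$, and $\hat F_n$ by $\hat Y=\mathrm{CM}_{[0,1]}Y$. Let $M^+=\max B$ and $M^-=-\min B$. Since $F+n^{-1/2}M^+$ is a concave majorant of $Y$, we have $\max(\hat Y-F)=n^{-1/2}M^+$. Write $\min(\hat Y-F)=-n^{-1/2}M^-+n^{-2/3}\Gamma_n$. Then
$$n^{2/3}\{\|Y-F\|-\|\hat Y-F\|\}=\min\{\Gamma_n,\ n^{1/6}(M^--M^+)_+\}.\tag{4.6}$$
Let $\tau$ minimize $B\circ F$. For $x=\tau+n^{-1/3}s\in[0,1]$, put
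$$\mathcal R_n(s)=n^{1/6}\{B(F(x))+M^-\},\qquad Q_n(s)=n^{2/3}\{F(x)-F(\tau)-f(\tau)(x-\tau)\}.$$
Then $\Gamma_n$ is the minimum of $H_n=\mathrm{CM}(\mathcal R_n+Q_n)-Q_n$, and $H_n\ge\mathcal R_n$.

By VERVAAT (1979) and BIANE (1986), $r\mapsto B(F(\tau)+r\bmod1)+M^-$ is a Brownian excursion independent of $\tau$. Represent it as the norm of a three-dimensional Brownian bridge. Computing covariances shows that the two magnified ends of this bridge converge, jointly with the bridge, to independent Brownian motions that are independent of it. So, jointly with $B$, the process $\mathcal R_n$ converges on compacta to $\mathcal R(f(\tau)\,\cdot)$, with $\mathcal R$ independent of $B$.

The law of each half of the three-dimensional bridge has a bounded density with respect to that of Brownian motion. This has two consequences. First,
$$0\le\Gamma_n\le H_n(0)\le\sup_s\{\mathcal R_n(s)-cs^2\},$$
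and the right side is bounded in every $L_q$, for any $c>0$. Second, by transience, $\inf_{|s|>T}\mathcal R_n(s)$ tends to infinity in probability as $n\to\infty$ and then $T\to\infty$.

The minimum of $H_n$ is thus attained in a fixed compact set with probability close to one. On such a set Lemma 2.1, applied around each point, gives convergence of $H_n$. After scaling, $\Gamma_n\to\Gamma/c_1(\tau)$ in distribution, jointly with $B$, and $E\Gamma<\infty$.

Hence the mean of (4.6) tends to $E\Gamma\cdot E[1\{M^->M^+\}/c_1(\tau)]$. By the symmetry $B\to-B$, this is the stated limit. Finally $\Gamma>0$, because the function defining it is continuous, is at least $\mathcal R$, and is almost surely positive at $0$. ∎

## 5 Finite sample and minimax bounds

Now let $f$ be any nonincreasing density on $(0,\infty)$, and take the majorant of the empirical distribution function on $[0,\infty)$. For an estimator $\tilde F$ and fixed $t>0$, define the excess risk
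$$r_n(\tilde F,f)=E\{\tilde F(t)-F(t)\}^2-F(t)(1-F(t))/n.$$
Put $N=nF_n(t)$ and $G=n\{\hat F_n(t)-F_n(t)\}$.

If $t<\max_iX_i$, let $a<t<b$ be the neighbouring vertices of $\hat F_n$. Let $k_1$ and $k_2$ be the numbers of observations in $(a,t]$ and $(t,b]$, and put
$$k=k_1+k_2,\qquad\rho=\frac{t-a}{b-a},\qquad v=k\rho(1-\rho),\qquad h=\rho1_{(t,b]}-(1-\rho)1_{(a,t]}.$$
Then $G=\rho k-k_1=\sum_ih(X_i)$. If $t\ge\max_iX_i$, then $G=0$, and we set $k_1=k_2=v=0$ and $h=0$.

**Lemma 5.1** *For every $\epsilon>0$ there is a constant $C_\epsilon$, not depending on $n$, $f$ or $t$, such that $EG^2\le(3+\epsilon)Ev+C_\epsilon$.*

**Proof:** Condition on $\hat F_n$, and map $[a,b]$ linearly onto $[0,k]$. The ordered observations inside this segment have density proportional to $\prod_i\tilde f(s_i)$, with $\tilde f$ nonincreasing, on the set
$$\{s_1<\dots<s_{k-1}<k,\ \ s_i>i\text{ for all }i\}.$$
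This set is closed under coordinatewise minima and maxima. By the FKG inequality (see KARLIN AND RINOTT (1980)), increasing functions are nonnegatively correlated under the uniform law on it. Since $G^2$ is increasing in the $s_i$ and $\prod_i\tilde f(s_i)$ is decreasing, the conditional mean of $G^2$ is largest for constant $\tilde f$. We treat that case.

Let $J(s)$ count the points in $(0,s]$, and put $G(s)=s-J(s)$ for $0<s<k$. Without the restrictions $s_i>i$, and with $s$ running backwards, $J$ is a death process with rate $J(s)/s$. By the ballot theorem (TAKÁCS (1967)), given $J(s)\le s$, the probability that $J(r)\le r$ for all $r\le s$ is $G(s)/s$. Under the restrictions the death rate is therefore
$$\frac{s-G(s)}s\cdot\frac{G(s)+1}{G(s)}.$$
Backwards in time, $G(s)$ starts at $1$, decreases at unit speed, and increases by one at each death. So $m(s)=E\,G(s)(G(s)-1)$ satisfies $m(k-)=0$ and, almost everywhere,
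$$-m'(s)=E\Big[1-2G(s)+\frac{2(s-G(s))(G(s)+1)}s\Big]=3-\frac2s\,E\,G(s)(G(s)+1)\le3-\frac{2m(s)}s.$$
Thus $-(m/s^2)'\le3/s^2$, which gives $m(s)\le3s(1-s/k)$. At $s=\rho k$ we obtain $EG^2\le3v+(EG^2)^{1/2}$, and the lemma follows. ∎

**Lemma 5.2** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, not depending on $n$, $f$ or $t$, such that*
$$\mathrm{Cov}(N,G)\le-(1-2\epsilon)Ev+\epsilon EG+C_\epsilon.$$

**Proof:** Let $G^{(i)}$ be the value of $G$ when $X_i$ is replaced by an independent copy $X_i'$. The new majorant lies above the new chord over $[a,b]$, so $G^{(i)}\ge G-h(X_i)+h(X_i')$. Hence
$$\mathrm{Cov}(N,G)=\sum_iE\big[1\{X_i\le t\}(G-G^{(i)})\big]\le E\Big[-(1-\rho)k_1-N\int h\,dF\Big].$$
Concavity of $F$ gives $\int h\,dF\le0$. Also $N\le n$ and $v-G\le(1-\rho)k_1\le v$. It follows that
$$\mathrm{Cov}(N,G)\le-Ev+E\Big[n\int h\,d(F_n-F)\Big].$$
Let $\Xi$ be the supremum of $n|F_n(I)-F(I)|-\epsilon nF_n(I)$ over all intervals $I$ with one endpoint at $t$. Then
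$$n\int h\,d(F_n-F)\le\epsilon\{\rho k_2+(1-\rho)k_1\}+\Xi\le\epsilon(G+2v)+\Xi.$$

It remains to bound $E\Xi$. On either side of $t$, the supremum is stochastically at most $2+\sum_{j=1}^{n+1}(|nU_{(j)}-j|-\epsilon j)_+$. Here the $U_{(j)}$ are uniform order statistics and $U_{(n+1)}=1$. Since $E|nU_{(j)}-j|^6\le Cj^3$, the $j$th term has mean at most $C\epsilon^{-5}j^{-2}$. Hence $E\Xi\le C_\epsilon$. ∎

**Theorem 5.1** *For every $\eta>0$ there is a constant $C_\eta$ such that, for all nonincreasing densities $f$ and all $t>0$, $n\ge1$ and $\lambda\ge0$,*
$$r_n(F_{n,\lambda},f)\le\lambda\Big(\lambda-\frac23+\eta\Big)E\{\hat F_n(t)-F_n(t)\}^2+\frac{\lambda C_\eta}{n^2}.\tag{5.1}$$
*Moreover:*

1. *If $f$ is continuous and positive at $t$ and $0<\lambda<2/3$, then $r_n(F_{n,\lambda},f)<0$ for all large $n$.*
2. *If $f$ is constant and positive near $t$, then $n\,r_n(F_{n,\lambda},f)\to\lambda(\lambda-\frac23)\gamma$ for some $\gamma>0$. So the constant $2/3$ cannot be increased.*

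**Proof:** We have $n^2r_n(F_{n,\lambda},f)=\lambda^2EG^2+2\lambda\,\mathrm{Cov}(N,G)$. Lemmas 5.1 and 5.2 with $\epsilon$ small, together with $EG\le1+EG^2$, give (5.1).

For part 1, the chord over $[t-\delta,t+\delta]$ shows that
$$G\ge\tfrac n2\{F_n(t+\delta)-2F_n(t)+F_n(t-\delta)\}.\tag{5.2}$$
For $\delta=x/n$, the right side converges in distribution to half the difference of two independent Poisson variables with mean $xf(t)$. Hence $\liminf EG^2\ge xf(t)/4$ for every $x>0$. So $EG^2\to\infty$, and part 1 follows from (5.1).

For part 2, let $I$ be the maximal interval around $t$ on which $F$ is linear, and let $B$ be a Brownian bridge. By BEARE AND FANG (2017), $n^{-1/2}(N-EN,\,G)$ converges in distribution to $(\xi,H)$, where $\xi=B(F(t))$ and $H=[\mathrm{CM}_{F(I)}B](F(t))-\xi$. Moments converge as well, since $G\le2n\|F_n-F\|$.

Let $[F(t)-\alpha,F(t)+\beta]$ be the segment of $\mathrm{CM}_{F(I)}B$ that contains $F(t)$. Given the majorant, the gap on this segment is a Brownian excursion (GROENEBOOM (1983); see also BALABDAOUI AND PITMAN (2011)). Hence $EH^2=3E\{\alpha\beta/(\alpha+\beta)\}$. Gaussian integration by parts and (2.1) give $E\xi H=-E\{\alpha\beta/(\alpha+\beta)\}$. This proves part 2 with $\gamma=EH^2$. ∎

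Our last result is the second order counterpart of the minimax theorem of Kiefer and Wolfowitz.

**Theorem 5.2** *Let $f_0$ be a density on $[0,1]$ that satisfies (A) and $f_0(1)>0$, and let $0<d<\min\{f_0(1),\inf|f_0'|\}$. Let $\mathcal F$ consist of the continuously differentiable densities on $[0,1]$ with $\|f'-f_0'\|\le d$. Fix $t\in(0,1)$ and $0<\lambda<2/3$. There are constants $c,C>0$ such that, for all large $n$,*
$$-Cn^{-4/3}\le\inf_{\tilde F}\sup_{f\in\mathcal F}r_n(\tilde F,f)\le\sup_{f\in\mathcal F}r_n(F_{n,\lambda},f)\le-cn^{-4/3},$$
*where the infimum is over all estimators. In contrast, $\sup_{f\in\mathcal F}r_n(\hat F_n,f)\ge cn^{-4/3}$.*

**Proof:** The last statement follows from (1.1).

Take $\delta=n^{-1/3}$ in (5.2). Uniformly over $\mathcal F$, the right side is a sum of bounded independent terms, with mean $O(n^{1/3})$ and variance of exact order $n^{2/3}$. The Berry–Esseen theorem gives $P\{G\ge n^{1/3}\}\ge c$, and (5.1) yields the upper bound.

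For the lower bound, let $g_0$ be a smooth function with values in $[0,1]$ that equals $1_{[0,t]}$ outside $[t-\delta,t+\delta]$ and has $|g_0'|\le1/\delta$. Put $g=g_0-\int g_0f_0$ and $f_\theta=(1+\theta g)f_0$. If $c$ is small, then $f_\theta\in\mathcal F$ for $|\theta|\le c\delta$.

Let $\sigma_0^2=F_0(t)(1-F_0(t))$. For these $\theta$, each of the quantities
$$\partial_\theta F_\theta(t),\qquad \mathcal I(\theta)=\int\frac{g^2f_0}{1+\theta g},\qquad F_\theta(t)(1-F_\theta(t))$$
equals $\sigma_0^2+O(\delta)$. Give $\theta$ the prior density proportional to $\cos^2(\pi\theta/(2c\delta))$ on $[-c\delta,c\delta]$. Its Fisher information is $\pi^2/(c\delta)^2=O(n\delta)$. By the van Trees inequality (GILL AND LEVIT (1995)), the Bayes risk of any estimator of $F_\theta(t)$ is at least
$$\frac{\{\partial_\theta F_\theta(t)\}^2}{nE\mathcal I(\theta)+\pi^2/(c\delta)^2}=\frac{\sigma_0^2+O(\delta)}n.$$
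Subtracting the prior mean of $F_\theta(t)(1-F_\theta(t))/n$ leaves at least $-C\delta/n=-Cn^{-4/3}$. ∎
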